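# A Short Proof of the Sharp Bounds on Omitted Variable Bias with Endogenous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omitted variables may be correlated with the controls in a regression. Diegert, Masten, and Poirier (2026) derive sharp bounds on the treatment coefficient that allow for this and restrict only the ratio of selection on unobservables to selection on observables. We give a short, self-contained proof of their theorem. To each candidate coefficient we attach one explicit linear combination of the observed variables. Three elementary least squares inequalities show that its correlation with the controls is a lower bound on the selection ratio. Using the same variable, plus noise, as the omitted variable proves sharpness. The argument covers covariates of any dimension, removes one regularity condition, and determines the identified set exactly. We also give brief proofs of their results that restrict the outcome equation and the endogeneity of the controls.

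## 1 Introduction

Since Altonji, Elder, and Taber (2005) and Oster (2019), empirical researchers have often judged a regression by asking how important the omitted variables would have to be, compared with the controls, to reverse its conclusion. Diegert, Masten, and Poirier (2026), henceforth DMP, answer this question without assuming that the two groups of variables are uncorrelated. Their main result, Theorem 1, gives sharp bounds on the treatment coefficient in closed form. The formula is simple, but both of their derivations reach it by parameterizing the possible omitted variables and solving a constrained optimization problem.

This paper proves the theorem directly. The proof has three features:

1. It uses only basic properties of least squares and the intermediate value theorem. It needs no omitted variable bias formula, no partial correlations, and no constrained optimization.
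2. It treats scalar and vector covariates in the same way, whether observed or omitted.
3. It gives slightly more than the original statement. One of DMP's two regularity conditions is not needed, and the identified set is determined exactly.

#### Overview of Our Results

Section 2 sets up the model. Section 3.2 states the main theorem and shows that DMP's breakdown point is the absolute correlation between two observable variables. The entire proof is in Appendix A. Section 3.3 states DMP's Theorems 2–4, which add further restrictions. These are proved in Appendix B, which the main proof does not use.

#### Related Literature

The closest work is DMP, which contains the only two earlier proofs known to us. The first, in their Appendix F, describes the identified set by six equations and inequalities in auxiliary vectors. It eliminates those vectors through a sequence of lemmas and then reduces vector omitted variables to scalar ones. The second, in their Appendices A and D, is shorter. It starts from the partial R-squared formula for omitted variable bias (Hosman, Hansen, and Holland 2010; Cinelli and Hazlett 2020) and from an R-squared expression for the selection ratio, which DMP state for scalar covariates. It then uses three lemmas: the unknown correlations can be varied independently, they determine the correlation between treatment and the omitted variable, and the resulting constrained maximization has an explicit solution.

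We take two ideas from those proofs. First, the solution of DMP's maximization is an omitted variable that is uncorrelated with treatment and, in the limit, explains all the remaining variation in the outcome. Our variable $Z_b$ is that limit, written explicitly. Second, DMP also construct omitted variables by adding noise to a linear combination of observables. The new step is to use $Z_b$ to bound the selection ratio of *every* omitted variable that produces the coefficient $b$. This is what makes the parameterization and the maximization unnecessary.

Among related papers, Freidling and Zhao (2023) simplify the proof of the Hosman–Hansen–Holland bound for several confounders. Their sensitivity parameters are partial correlations rather than DMP's ratio. Prallon (2026) applies DMP's result to connect robustness checks with sensitivity analysis.

#### Notation Remarks

Constants play no role, so all random variables are centered. We write $\operatorname{sd}$ for standard deviation and $A^{\perp B}:=A-\operatorname{cov}(A,B)\operatorname{var}(B)^{-1}B$ for the residual from regressing $A$ on $B$. The R-squared of that regression is $R^2_{A\sim B}$. Its nonnegative square root $R_{A\sim B}$ is the largest absolute correlation between $A$ and a linear combination of $B$. When it is positive, the fitted value attains it.

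## 2 The Baseline Model

We observe a scalar outcome $Y$, a scalar treatment $X$, and controls $W_1\in\mathbb R^{d_1}$. The vector $W_2\in\mathbb R^{d_2}$ is omitted. The dimensions $d_1,d_2\ge1$ are fixed but arbitrary, and $W:=(W_1,W_2)$.

**Assumption A1.** $\operatorname{var}(Y,X,W_1,W_2)$ exists and is positive definite.

The long regression and the selection equation are the linear projections

$$Y=\beta_{\text{long}}X+\gamma_1'W_1+\gamma_2'W_2+Y^{\perp X,W},\tag{1}$$

$$X=\pi_1'W_1+\pi_2'W_2+X^{\perp W}.\tag{2}$$

The target is $\beta_{\text{long}}$. The data reveal $\beta_{\text{med}}$, the coefficient on $X$ when $Y$ is regressed on $(X,W_1)$. In the baseline case $\pi_2=0$ we have $X^{\perp W}=X^{\perp W_1}$, so $\beta_{\text{long}}=\beta_{\text{med}}$ by the Frisch–Waugh–Lovell theorem.

## 3 Sensitivity Analysis

### 3.1 Measuring Selection

Write $V_1:=\pi_1'W_1$ and $V_2:=\pi_2'W_2$ for the two indices in (2). DMP's selection ratio is $r_X:=\operatorname{sd}(V_2)/\operatorname{sd}(V_1)$. They relax the baseline case by bounding it.

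**Assumption A2.** $\operatorname{sd}(V_2)\le\bar r_X\operatorname{sd}(V_1)$, where $\bar r_X\ge0$ is given.

We also need the controls to predict treatment.

**Assumption A3.** $\operatorname{cov}(W_1,X)\ne0$.

Under A1 and A3, the data determine the two constants

$$R^2:=R^2_{X\sim W_1}\in(0,1),\qquad S^2:=\frac{\operatorname{var}(Y^{\perp X,W_1})}{\operatorname{var}(X^{\perp W_1})}>0 .$$

### 3.2 Identification Using the Selection Ratio

The identified set $\mathcal B_I(\bar r_X)$ collects the values of $\beta_{\text{long}}$ over all distributions of $(Y,X,W_1,W_2)$ that satisfy A1 and A2 and agree with the distribution of $(Y,X,W_1)$.

**Theorem 1.** Fix a distribution of $(Y,X,W_1)$ that has a positive definite variance matrix and satisfies A3.

1. If $\bar r_X=0$, then $\mathcal B_I(\bar r_X)=\{\beta_{\text{med}}\}$.
2. If $0<\bar r_X<\sqrt{1-R^2}$, then $\mathcal B_I(\bar r_X)$ is the open interval with endpoints
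$$\beta_{\text{med}}\pm\sqrt{S^2\cdot\frac{\bar r_X^2R^2}{1-R^2-\bar r_X^2}}\ .$$
3. If $\bar r_X\ge\sqrt{1-R^2}$, then $\mathcal B_I(\bar r_X)=\mathbb R$.

Taking the infimum and supremum gives DMP's Theorem 1. DMP also assume $\operatorname{cov}(W_1,Y)\neq\operatorname{cov}(W_1,X)\operatorname{cov}(X,Y)/\operatorname{var}(X)$ to simplify their proofs, and we do not use this. They describe the identified set as the closed interval less at most three points. Part 2 shows that exactly the two endpoints are missing.

The proof rests on one variable. Let $P:=X-X^{\perp W_1}$ be the fitted value of treatment given the controls. For $b\in\mathbb R$, define

$$Z_b:=Y^{\perp X,W_1}+(\beta_{\text{med}}-b)\Big(X^{\perp W_1}-\frac{1-R^2}{R^2}\,P\Big),\qquad \rho(b):=R_{Z_b\sim W_1}.\tag{3}$$

In words, we partial the controls out of $Y-bX$ and then add the multiple of $P$ that makes the result uncorrelated with $X$. Appendix A shows that

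$$\mathcal B_I(\bar r_X)=\{\beta_{\text{med}}\}\cup\{b\in\mathbb R:\rho(b)<\bar r_X\}.\tag{4}$$

Thus $\rho(b)$ is the amount of selection that must be exceeded to move the coefficient from $\beta_{\text{med}}$ to another value $b$.

#### Breakdown Analysis

When $\beta_{\text{med}}\ge0$, the breakdown point $\bar r_X^{\text{bp}}$ is the supremum of the $\bar r_X\geq 0$ for which $\mathcal B_I(\bar r_X)\subseteq[0,\infty)$. When $\beta_{\text{med}}\le0$, use $(-\infty,0]$ instead. Equation (4) recovers DMP's Corollary 1 and identifies their expression as a correlation.

**Corollary 1.** In the setting of Theorem 1,

$$\bar r_X^{\text{bp}}=|\operatorname{corr}(Z_0,P)|=\left(\frac{Q}{\frac{R^2}{1-R^2}+Q}\right)^{1/2},\qquad\text{where } Q:=\operatorname{corr}(Y^{\perp W_1},X^{\perp W_1})^2 .$$

### 3.3 Restricting the Outcome Equation and the Controls' Endogeneity

In this subsection, as in DMP's corresponding results, $W_2$ is a scalar and we normalize $\operatorname{var}(W_2)=1$ and $\operatorname{var}(W_1)=I$. The outcome analog of $r_X$ is then $r_Y:=|\gamma_2|/\|\gamma_1\|$.

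**Assumption A4.** $|\gamma_2|\le\bar r_Y\|\gamma_1\|$, where $\bar r_Y\ge0$ is given.

**Assumption A5.** $R_{W_2\sim W_1}\in[\underline c,\bar c]$, where $0\le\underline c\le\bar c\le1$ are given and $\underline c<1$.

Put $\sigma_X:=\operatorname{cov}(W_1,X)$, $\sigma_Y:=\operatorname{cov}(W_1,Y)$, $k:=\operatorname{var}(X^{\perp W_1})$, and $s(c):=\sqrt{1-\|c\|^2}$. Let $\mathcal C$ be the set of $(z,c,b)\in\mathbb R\times\mathbb R^{d_1}\times\mathbb R$ such that

$$\|c\|\in[\underline c,\bar c]\cap[0,1),\qquad |z|\le\bar r_X\|s(c)\sigma_X-zc\|,\tag{5}$$

$$z^2<k,\qquad 0<(\beta_{\text{med}}-b)^2<\frac{S^2z^2}{k-z^2}.\tag{6}$$

On $\mathcal C$, define

$$\underline r_Y(z,c,b):=\frac{|\beta_{\text{med}}-b|}{\big\|z\,s(c)(\sigma_Y-b\sigma_X)/k-(\beta_{\text{med}}-b)c\big\|}\in(0,+\infty].$$

Fix $\underline b\in\mathbb R$. The breakdown frontier $\bar r_Y^{\text{bf}}$ (Masten and Poirier 2020) is the supremum of the $\bar r_Y\geq 0$ for which the identified set under A1–A5 lies in $[\underline b,\infty)$. We use the conventions $\sup\emptyset=0$ and $\inf\emptyset=+\infty$.

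**Theorem 2.** Fix an observed distribution as in Theorem 1, with $\sigma_X$ and $\sigma_Y$ linearly independent.

1. If $\underline b>\beta_{\text{med}}$, or if $\underline b=\beta_{\text{med}}$ and $\bar r_X>0$, then $\bar r_Y^{\text{bf}}=0$.
2. If $\underline b<\beta_{\text{med}}$, then
$$\bar r_Y^{\text{bf}}=\inf\big\{\underline r_Y(z,c,b):(z,c,b)\in\mathcal C,\ b\le\underline b,\ c\in\operatorname{span}\{\sigma_X,\sigma_Y\}\big\}.$$
3. If the identified set without A4 already lies in $[\underline b,\infty)$, then $\bar r_Y^{\text{bf}}=+\infty$.

This is DMP's Theorem 4, and $[\underline c,\bar c]=[0,1]$ gives their Theorem 2. Our statement differs in two small ways. We write an infimum, as their proof does, because the constraint set need not be closed. Also, the case $\underline b=\beta_{\text{med}}$, $\bar r_X=0$ falls under part 3 rather than part 1, since the identified set is then $\{\beta_{\text{med}}\}$ for every $\bar r_Y$.

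The next result is DMP's Theorem 3. Let $a^*:=\max\{\min\{\bar r_X,\bar c\},\underline c\}$, and set

$$\bar z:=\frac{\bar r_X\|\sigma_X\|\sqrt{1-(a^*)^2}}{1-\bar r_Xa^*}\quad\text{if }\bar r_X\bar c<1,\qquad \bar z:=+\infty\quad\text{otherwise.}$$

**Theorem 3.** Fix an observed distribution as in Theorem 1. Under A1–A3 and A5, the infimum and supremum of the identified set are $\beta_{\text{med}}\mp S\bar z/\sqrt{k-\bar z^2}$ if $\bar z^2<k$, and $\mp\infty$ otherwise.

## 4 Conclusion

DMP's bounds follow from the properties of one observable variable, $Z_b$. Its multiple correlation with the controls is a lower bound on the selection ratio of any omitted variable that produces the coefficient $b$, and noisy copies of $Z_b$ show that this bound is sharp. Solving $\rho(b)<\bar r_X$ for $b$ gives the identified set, and evaluating $\rho$ at zero gives the breakdown point.

## Appendix A: Proof of the Main Identification Result

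*Proof of Theorem 1.* Write $\Delta:=\beta_{\text{med}}-b$ and $k:=\operatorname{var}(X^{\perp W_1})$. The variables $Y^{\perp X,W_1}$, $X^{\perp W_1}$, and $P$ in (3) are mutually uncorrelated, with variances $kS^2$, $k$, and $kR^2/(1-R^2)$. The first two are uncorrelated with $W_1$. Hence (3) gives:

- **(a)** $Z_b$ equals $Y-bX$ plus a linear combination of $W_1$.
- **(b)** $\operatorname{cov}(Z_b,X)=\Delta(k-k)=0$.
- **(c)** $\displaystyle\rho(b)^2=\operatorname{corr}(P,Z_b)^2=\frac{(1-R^2)\Delta^2}{R^2S^2+\Delta^2}$.

By (c), $\rho(b)<\bar r_X$ if and only if $(1-R^2-\bar r_X^2)\Delta^2<\bar r_X^2R^2S^2$. So all three parts of the theorem follow from (4), which we now prove.

**Step 1 (Outer set).** Let $W_2$ satisfy A1 and A2, and put $b:=\beta_{\text{long}}$. If $\pi_2=0$, then $b=\beta_{\text{med}}$. Suppose $\pi_2\neq0$. Then $V_1$ and $F:=V_1+V_2$ have positive variance, by A1 and A2.

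The residual $X-F=X^{\perp W}$ is uncorrelated with $W$ and with $Y^{\perp X,W}$. By (1) and (a), it is therefore uncorrelated with $Z_b$. Together with (b), this gives $\operatorname{cov}(F,Z_b)=0$. Now

$$r_X^2=\frac{\operatorname{var}(V_1-F)}{\operatorname{var}(V_1)}\ \ge\ 1-\operatorname{corr}(V_1,F)^2\ \ge\ 1-\operatorname{corr}(P,F)^2\ >\ \operatorname{corr}(P,Z_b)^2=\rho(b)^2 .$$

- The first inequality holds because, in predicting $V_1$ from $F$, a slope of one does no better than the least squares slope.
- The second holds because $X-F$ is uncorrelated with $W_1$, so $P$ is also the fitted value of $F$ given $W_1$. No linear combination of $W_1$ has a larger absolute correlation with $F$.
- The third holds because $F$ and $Z_b$ are uncorrelated, so $\operatorname{corr}(P,F)^2+\operatorname{corr}(P,Z_b)^2=R^2_{P\sim F,Z_b}$. This is less than one because $P$, $F$, and $Z_b$ are linearly independent by A1: only $Z_b$ involves $Y$, only $F$ involves $W_2$, and $P\neq0$.

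Thus $\rho(b)<r_X\le\bar r_X$.

**Step 2 (Sharpness).** Take any $b$ with $\rho(b)\le\bar r_X$. The value $b=\beta_{\text{med}}$ always qualifies. Let $N$ be standard normal and independent of $(Y,X,W_1)$, and use the omitted variable

$$W_2(t):=(1-t)Z_b+tN,\qquad 0\le t\le1 .$$

If $d_2>1$, append further independent standard normals. They receive zero coefficients and change nothing below.

For $t>0$, A1 holds because of $N$. The index $V_2=\pi_2W_2(t)$ is uncorrelated with $X$, by (b), and with $X^{\perp W}$. It is therefore uncorrelated with their difference $V_1+V_2$, so

$$\operatorname{var}(V_2)=-\operatorname{cov}(V_1,V_2)\le R_{W_2(t)\sim W_1}\operatorname{sd}(V_1)\operatorname{sd}(V_2).$$

Adding independent noise to a variable cannot raise its R-squared, so $R_{W_2(t)\sim W_1}\le\rho(b)\le\bar r_X$. Hence A2 holds too.

Let $\beta(t)$ be the coefficient on $X$ when $Y$ is regressed on $(X,W_1,W_2(t))$. These regressors have a nonsingular variance matrix for all $t\in[0,1]$, including $t=0$ because $Z_b$ involves $Y$. So $\beta(t)$ is continuous. We have $\beta(1)=\beta_{\text{med}}$, and $\beta(0)=b$ by (a). By the intermediate value theorem, $\mathcal B_I(\bar r_X)$ contains $\beta_{\text{med}}$ and every point strictly between $\beta_{\text{med}}$ and $b$. Since the set $\{\rho<\bar r_X\}$ is open, each of its points is covered by some choice of $b$. This proves (4). $\square$

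*Proof of Corollary 1.* By (c), $\rho(b)$ is continuous and increasing in $|\beta_{\text{med}}-b|$. So (4) gives $\bar r_X^{\text{bp}}=\rho(0)=|\operatorname{corr}(Z_0,P)|$. Since $Y^{\perp W_1}=\beta_{\text{med}}X^{\perp W_1}+Y^{\perp X,W_1}$, we have $\beta_{\text{med}}^2/S^2=Q/(1-Q)$. Substituting this into (c) gives the formula. $\square$

## Appendix B: Proofs for Section 3.3

The parameters $(z,c)$, the rotation in the proof of Theorem 2, and the scalar maximization in the proof of Theorem 3 all come from DMP. The saving here is in the following lemma, which reads the constraints directly from the regression coefficients.

**Lemma 1.** As $W_2$ ranges over scalars satisfying A1, A2, and A5 with $\beta_{\text{long}}\ne\beta_{\text{med}}$, the pair $(\beta_{\text{long}},r_Y)$ ranges exactly over $\{(b,\underline r_Y(z,c,b)):(z,c,b)\in\mathcal C\}$. The value $\beta_{\text{med}}$ is always attainable with $\pi_2=\gamma_2=0$.

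*Proof.* Write $x:=X^{\perp W_1}$, $y:=Y^{\perp X,W_1}$, $\Delta:=\beta_{\text{med}}-b$, and $c:=\operatorname{cov}(W_1,W_2)$. A1 requires $\|c\|=R_{W_2\sim W_1}<1$. We can then write

$$W_2=c'W_1+s(c)\,e,\qquad e=\frac zk\,x+\frac{w}{kS^2}\,y+\nu,$$

where $e$ has unit variance, $z=\operatorname{cov}(x,e)$, $w=\operatorname{cov}(y,e)$, and $\nu$ is uncorrelated with $(Y,X,W_1)$. A1 holds exactly when $\operatorname{var}(\nu)>0$, that is, when

$$w^2<S^2(k-z^2).\tag{7}$$

Conversely, every $(z,w,c)$ satisfying $\|c\|<1$ and (7) arises in this way, with $\nu$ an independent normal variable.

The coefficient $\beta_{\text{long}}$ is the unique $b$ for which $Y-bX$ is uncorrelated with $X^{\perp W}=x-ze$. Since $(Y-bX)^{\perp W_1}=y+\Delta x$, this condition reads

$$zw=\Delta(k-z^2).\tag{8}$$

Regressing $X$ and $Y-bX$ on the uncorrelated blocks $W_1$ and $e$ gives

$$\pi_2=\frac z{s(c)},\quad \pi_1=\sigma_X-\pi_2c,\quad \gamma_2=\frac{w+\Delta z}{s(c)},\quad\gamma_1=\sigma_Y-b\sigma_X-\gamma_2c .$$

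So, given $\|c\|<1$, A2 and A5 together are equivalent to (5). When $\Delta\ne0$, some $w$ satisfies (7) and (8) if and only if (6) holds. In that case $\gamma_2=\Delta k/(z\,s(c))$, and so $|\gamma_2|/\|\gamma_1\|=\underline r_Y(z,c,b)$. For the last claim, take $z=w=0$ and $\|c\|=\underline c$. $\square$

*Proof of Theorem 2.* Part 3 holds by definition. If $\underline b>\beta_{\text{med}}$, then $\bar r_Y^{\text{bf}}=0$ because $\beta_{\text{med}}$ is always in the identified set. If $\underline b\le\beta_{\text{med}}$, Lemma 1 gives

$$\bar r_Y^{\text{bf}}=\inf\{\underline r_Y(z,c,b):(z,c,b)\in\mathcal C,\ b<\underline b\}.$$

Suppose $\underline b=\beta_{\text{med}}$ and $\bar r_X>0$. Fix $c$ with $\|c\|=\underline c$, and fix $z\ne0$ small enough that (5) holds and $z^2<k$. As $b\uparrow\beta_{\text{med}}$, condition (6) eventually holds, and $\underline r_Y\to0$ because $\sigma_Y\ne\beta_{\text{med}}\sigma_X$. This completes part 1.

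Suppose $\underline b<\beta_{\text{med}}$. We may replace $b<\underline b$ by $b\le\underline b$, since (6) is an open condition on $b$ and $\underline r_Y$ is continuous as a map into $(0,+\infty]$. It remains to restrict $c$ to the span. Fix $(z,c,b)\in\mathcal C$ and write $c=\lambda\sigma_X+u$ with $u'\sigma_X=0$. Let $v$ be a unit vector in $\operatorname{span}\{\sigma_X,\sigma_Y\}$ orthogonal to $\sigma_X$, and put $c_\pm:=\lambda\sigma_X\pm\|u\|v$.

Replacing $c$ by $c_\pm$ preserves $\|c\|$ and $c'\sigma_X$, and hence preserves (5). With those two quantities fixed, the squared denominator of $\underline r_Y$ is affine in $c'\sigma_Y$. Since $u'\sigma_Y=(u'v)(v'\sigma_Y)$, the number $c'\sigma_Y$ lies between $c_+'\sigma_Y$ and $c_-'\sigma_Y$. So one of $c_\pm$ gives a value of $\underline r_Y$ no larger than $c$ does. $\square$

*Proof of Theorem 3.* Over vectors $c$ of norm $a$, the maximum of $\|s(c)\sigma_X-zc\|$ is $\|\sigma_X\|\sqrt{1-a^2}+a|z|$. So (5) holds for some $c$ exactly when

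$$|z|(1-\bar r_Xa)\le\bar r_X\|\sigma_X\|\sqrt{1-a^2}\quad\text{for some }a\in[\underline c,\bar c]\cap[0,1).$$

These values of $|z|$ form an interval containing zero. Its supremum is $\bar z$, as the following two cases show.

- If $\bar r_X\bar c<1$, the derivative of $\sqrt{1-a^2}/(1-\bar r_Xa)$ has the sign of $\bar r_X-a$. So the best choice is $a=a^*$, which is less than one.
- If $\bar r_X\bar c\ge1$, either some permitted $a$ has $\bar r_Xa\ge1$, or $\bar r_X=\bar c=1$ and that ratio diverges as $a\uparrow1$. Either way every $z$ qualifies.

By Lemma 1, the identified set consists of $\beta_{\text{med}}$ and the $b$ that satisfy (6) for one of these $z$. The result follows because $S|z|/\sqrt{k-z^2}$ increases continuously from $0$ to $+\infty$ as $|z|$ runs over $[0,\sqrt k)$. $\square$
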